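# Computing the Mode of Instability of a Lossless Power Network Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system just fails to recover from a disturbance, the unstable eigenvector at the controlling unstable equilibrium point, called the mode of instability, shows which components drive the failure. Wang and Fisher obtain this mode from averaged Jacobians, without locating the equilibrium. This paper shows that bypassing the equilibrium does not make the problem tractable in the worst case. For lossless swing equations subject to a temporary line outage, it is PSPACE-hard to tell which of two given sets of generators carries 99% of the mode. With identical machines and a different disturbance, this remains true when a parameter value on the recovery boundary is known exactly. The networks have identical lines, with parallel lines allowed, and no exponentially large coefficients. Without any complexity assumption, we also construct networks of size polynomial in $k$ on which Jacobian averaging converges, yet every unstable eigenvector of every average over the first $2^k$ time units is nearly orthogonal to the mode. The operating points in all these examples carry circulating flows, and some line angles exceed $\pi/2$.

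## I. Introduction

A power network struck by a large disturbance may or may not return to its stable equilibrium point (SEP). At the margin between these outcomes, its trajectory typically converges to a saddle, the controlling unstable equilibrium point (CUEP) [2]. The unstable eigenvector there is the mode of instability. Its large components single out the generators that drive the failure.

The usual route to the mode passes through the CUEP, and methods for finding such saddles have been studied for decades [3]–[5]. Wang and Fisher [1] take another route. They average the Jacobian along a nearly critical trajectory, and prove that the unstable eigenvector of the average converges to the mode. They give no bound on the cost. Their approach raises a question: since the mode is only a direction, and a rough one suffices in practice, can it be found in polynomial time once the critical parameter is known, even if the CUEP cannot?

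The goal of this paper is to show that it cannot, unless P = PSPACE. We work with lossless networks, which have an exact energy function. In our instances the CUEP is one of two explicitly known points, the Hessian there is polynomially conditioned, and the averaged Jacobians of [1] provably converge. We also give a matching PSPACE upper bound for a promise problem containing these instances, and an unconditional lower bound for Jacobian averaging.

We know of no earlier complexity lower bound for the CUEP or its mode. NP-hardness is known for static problems, such as power flow feasibility [6] and the existence of nonzero stable states of weighted Kuramoto networks [7]. The closest results are the PSPACE-hardness of reachability for planar linkages [8], and of predicting the limits of symmetric Hopfield networks [9] and of gradient descent [10]. The first concerns possible motions rather than a given dynamics. The other two use exponentially large weights or functions specified by circuits. Here the vector field is specified by a multigraph alone, and its total energy is polynomially bounded.

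The key idea is to give the potential energy an exponentially long valley, with only polynomially high walls, that contains exactly three equilibria. Any path along the valley from the SEP to the CUEP performs $2^k$ steps of a reversible computation, whose result selects the mode. Several ingredients are borrowed. Arithmetic by Peaucellier inversors comes from linkage universality [11]. Twisted rings were used to build continua of stable Kuramoto equilibria in [12]. Reversible computation by a mechanism drifting along a valley goes back to Bennett [13].

Section II gives background, and Section III states the results. Section IV presents two small examples used in the construction. Section V contains the proofs, and Section VI concludes.

## II. Background

A *network* is a multigraph on nodes $0,\dots,n$, with $K_{ij}$ identical lossless lines between $i$ and $j$. Its *size* is its number of nodes plus its number of lines. Node $0$ is an infinite bus with $\theta_0=0$. The other nodes are generators with zero net injection, inertia $m_i>0$ and damping $d_i>0$:

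$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i-\sum_{j}K_{ij}\sin(\theta_i-\theta_j).\tag{1}$$

Write this as $\dot x=f(x)$ with $x=(\theta,\omega)$, and let $\phi(x,t)$ be the flow. The potential is $V=-\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j)$, and $H(\theta)$ is its Hessian. States with $\omega=0$ are specified by their phasors $e^{i\theta_j}$, given exactly as algebraic numbers.

We use the framework of [1]. A disturbance is a map $p\mapsto x_0(p)$ from parameters to post-disturbance initial conditions (ICs). The *recovery region* $R$ consists of those $p$ for which $\phi(x_0(p),t)$ tends to a given SEP $x^s$. Suppose that the trajectory for $p^*\in\partial R$ tends to a hyperbolic equilibrium with one unstable eigenvalue. That equilibrium is the CUEP, and its unstable eigenvector is the *mode of instability*. For $p\in R$, the method of [1] computes

$$F(p)=\frac1{t(p)}\int_0^{t(p)}\frac{\partial f}{\partial x}\big(\phi(x_0(p),t)\big)\,dt,\tag{2}$$

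where $t(p)$ is the supremum of the times at which the integrand is unstable.

We need three standard facts about (1).

1. The energy $V+\frac12\sum m_i\omega_i^2$ has derivative $-\sum d_i\omega_i^2$. It strictly decreases along nonconstant solutions, so a trajectory in a compact set with finitely many equilibria converges to one of them.
2. Any average of Jacobians has the form of a Jacobian of (1), with $H$ replaced by the average $\bar H$. Its eigenvectors have the form $(v,\lambda v)$, where
$$\lambda^2\sum m_i|v_i|^2+\lambda\sum d_i|v_i|^2+v^*\bar Hv=0.$$
Hence $\operatorname{Re}\lambda>0$ implies that $\lambda$ is real and $v^*\bar Hv<0$.
3. An equilibrium with nonsingular $H$ is hyperbolic, by the same identity. It has as many unstable eigenvalues as $H$ has negative ones, as one sees by deforming all $m_i,d_i$ to $1$.

The *share* of a set $S$ of generators in an eigenvector $(v,\lambda v)$ is $\|v_S\|^2/\|v\|^2$.

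A *reversible circuit* is a list of gates. Each gate flips a target bit if all of its control bits, of which there are at most two, equal $1$. The controls are distinct from the target. Our reductions start from the PSPACE-complete problem of evaluating quantified Boolean formulas, in the following form.

**Proposition 1** (from [14]–[17]). *From a quantified Boolean formula $\Psi$ with truth value $b\in\{0,1\}$, one can compute in polynomial time a reversible circuit $\Gamma$ and an integer $k\ge1$, written in unary, such that*

$$\Gamma^{2^k}(0,\dots,0)=(b,0,\dots,0).\tag{3}$$

**Remark 1.** We recall the derivation. Given a formula with $j$ quantifiers and a 5-cycle $\gamma$, Barrington's recursion [14] produces a word of $4^j$ permutations whose product is $\gamma$ if the formula is true, and the identity otherwise. For a universal quantifier, write $\gamma$ as a commutator of two 5-cycles and concatenate the four corresponding words for the two subformulas. For a negation, take the word for $\gamma^{-1}$ and multiply its last letter by $\gamma$. As in [15], the letter $\gamma_t$ in position $t$ is computable in polynomial time from the base-4 digits of $t$.

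Let $k=2j$, and let the permutations act on five 3-bit strings $e$, with $\gamma$ sending $000$ to $100$. The bijection $(e,t)\mapsto(e\gamma_t,\ t+1\bmod 2^k)$ and its inverse are computable in polynomial time. It therefore has a reversible circuit whose work bits start and end at zero [16], [17]. This circuit satisfies (3).

## III. Main Results

Fix $\varepsilon\in(0,1/4)$. All polynomial bounds may depend on $\varepsilon$.

### A. Hardness for a Temporary Line Outage

Theorem 1 encodes the truth value of a formula in the mode of instability.

**Theorem 1.** *There is a polynomial-time algorithm that maps a quantified Boolean formula with truth value $b$ to a network, a state $x^s$, two disjoint sets $S_0,S_1$ of generators, and a set of outage lines. For all positive inertias and dampings, the following hold.*

*(i) A compact forward invariant set $\mathcal X$ contains exactly three equilibria, all hyperbolic: the SEP $x^s$, a second SEP $x^-$, and a point $x^u$ with one unstable eigenvalue. At each of them, $\|H\|$ and $\|H^{-1}\|$ are polynomially bounded.*

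*(ii) The share of $S_b$ in the unstable eigenvector at $x^u$ is at least $1-\varepsilon$.*

*(iii) For every continuous IC map with values in $\mathcal X$ and every $p^*\in\partial R$, the CUEP is $x^u$. Moreover, $F(p)\to\frac{\partial f}{\partial x}(x^u)$ as $p\to p^*$ within $R$.*

*(iv) Let $x_0(p)$ be the state reached from $x^s$ when the outage lines are open for a time $p\ge0$. Then $x_0(p)\in\mathcal X$ for all $p$, and $\partial R$ is nonempty.*

For $\varepsilon=1/100$, any vector within distance $2/5$ of a unit mode reveals $b$. Computing the mode to this accuracy is therefore PSPACE-hard.

**Remark 2.** Assumptions 2 and 3 of [1] hold by (i) and (iii). We do not verify the global genericity and transversality hypotheses of [1]. Instead, (iii) proves directly the convergence that those hypotheses serve to guarantee.

### B. Hardness When the Boundary Parameter Is Known

The method of [1] takes a boundary parameter value as its starting point. Theorem 2 shows that the difficulty does not lie in finding that value, or in listing candidate equilibria.

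**Theorem 2.** *Let the machines in Theorem 1 be identical. There is an analytic IC map $x_0:[-1,1]\to\mathcal X$ with $x_0(1)=x^s$ and $0\in\partial R$. Its values at rational $p$ are computable exactly in polynomial time. So are two states, one of which equals $x^u$ modulo $2\pi$.*

For a matching upper bound, define the promise problem MODE as follows, with angles read modulo $2\pi$ and $m_i=d_i=1$.

- *Input:* a network, a SEP $x^s=(\theta^s,0)$, a state $x^*=(\theta^*,0)$, an integer $c$, and a set $S$ of generators.
- *Promise:* $x^*$ lies on the boundary of the region of attraction of $x^s$ and has a CUEP $(\theta^u,0)$. The component of $\{V\le V(\theta^s)+c\}$ containing $\theta^s$ contains $\theta^u$, and contains no other critical point at which $H$ has a negative eigenvalue.
- *Question:* is the share of $S$ in the mode greater than $1/2$?

**Theorem 3.** *MODE is PSPACE-complete.*

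### C. An Unconditional Lower Bound for Jacobian Averaging

Theorem 4 applies to (2), to its version sampled along the exact trajectory, and to every other choice of stopping time or nonnegative weights.

**Theorem 4.** *Let $m_i=d_i=1$. For every sufficiently large $k$ there is a network of size polynomial in $k$ that satisfies Theorem 1(i)–(iii) with $b=1$, and an IC map as in Theorem 2, with the following property. For every $p\in[-1,1]$ and every probability measure $\mu$ on $[0,2^k]$, the share of $S_1$ in every unstable eigenvector of*

$$\int\frac{\partial f}{\partial x}\big(\phi(x_0(p),t)\big)\,d\mu(t)$$

*is at most $\varepsilon$.*

The share of $S_1$ in the true mode is at least $1-\varepsilon$. Thus $F(p)$ yields the right direction in the limit, but only once $t(p)>2^k$.

## IV. Illustrative Examples

### A. A Buckling Pair

Call a unit complex number $u_j=e^{i\varphi_j}$ a *bar*. Take two bars with $\varphi_1=\beta+\alpha$ and $\varphi_2=\beta-\alpha$, and set

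$$\sigma=\tfrac{13}2(u_1+u_2)-12=13e^{i\beta}\cos\alpha-12,\qquad a=\tfrac{13}{2i}(u_1-u_2)=13e^{i\beta}\sin\alpha .$$

On the square $|\alpha|,|\beta|<\pi/2$, the function

$$|\sigma|^2=169\cos^2\alpha-312\cos\alpha\cos\beta+144$$

has three critical points. Two are nondegenerate minima at $(\pm\alpha_0,0)$, where $e^{i\alpha_0}=\zeta:=(12+5i)/13$. There $\sigma=0$ and $a=\pm5$. The third is a saddle at $(0,0)$, with $\sigma=1$ and Hessian $\operatorname{diag}(-26,312)$. On the boundary of the square, $|\sigma|^2\ge144$.

The outage will add $|a+5|^2$ to the potential. By the parallelogram law,

$$|\sigma|^2+|a+5|^2=\tfrac{169}2\big(|u_1-\bar\zeta|^2+|u_2-\zeta|^2\big).\tag{4}$$

This equals $100$ at $(\alpha_0,0)$. Its only critical point with value below $338$ is $(-\alpha_0,0)$.

### B. A Circuit Driven by a Rotating Phase

Let $\Gamma$ have gates $g=1,\dots,L$ acting on $\ell$ bits. Represent bit $j$ by $(1-y_j)/2$, where $y_j=\pm1$. Let $b_g(y)$ be the product of $(1-y_l)/2$ over the controls $l$ of gate $g$. Define the 1-periodic pulse $e_g(\tau)$ to be $e^{2\pi iL\tau}-1$ on $[(g-1)/L,\,g/L]$, and zero on the rest of $[0,1]$. For $y\in\mathbb C^\ell$, consider the equations

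$$\mathcal E_j(\tau,y):=y_j^2-1-\sum_{g\text{ with target }j}e_g(\tau)\,b_g(y)=0.\tag{5}$$

During the interval of gate $g$, all coordinates except its target stay at $\pm1$. The target satisfies $y_j^2=1$ if $b_g=0$. It satisfies $y_j^2=e^{2\pi iL\tau}$ if $b_g=1$, and then it makes a half turn and changes sign. So the continuous solution $Y(\tau)$ with $Y(0)=(1,\dots,1)$ represents $\Gamma^\tau(0)$ at every integer $\tau$.

This solution is robust. At $Y(\tau)$, the derivative $D_y\mathcal E$ is $2\operatorname{diag}(Y)$ plus at most two off-diagonal entries of modulus at most $1$, both in one row. In the maximum norm, its inverse has norm at most $1$, and the second derivatives of $\mathcal E$ in $y$ are bounded by an absolute constant. The contraction principle therefore gives absolute constants $0<2\varepsilon_0<\rho_0<1/2$ with the following property.

**(R)** *If a map is within $\varepsilon_1\le\varepsilon_0$ of $\mathcal E(\tau,\cdot)$ in the $C^1$ norm on $\|y-Y(\tau)\|_\infty\le\rho_0$, then it has exactly one zero there. This zero is within $2\varepsilon_1$ of $Y(\tau)$, and the derivative at it has an inverse of norm at most $2$.*

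## V. Proofs

Fix $\Gamma$ and $k$ satisfying (3). We first build an energy function of bars, and then realize it as the potential of a network.

Five parameters are chosen in the order $B,\varepsilon_1,N,\eta,M$. The first two depend only on $\varepsilon$. The integers $N$, $1/\eta$ and $M$ are sufficiently large polynomials in $k+L+\ell$. We write poly for a polynomial bound independent of $\eta$ and $M$. Constants in $O(\cdot)$ are absolute. All affine functions have coefficients in $\mathbb Q(i)$.

### A. Cells

An *elbow* consists of two bars $u,w$, an integer $\rho\ge1$, and a prescribed sign of $\operatorname{Im}(u\bar w)$. Its *value* is $X=(\rho+1)u+\rho w$. On pairs with the prescribed sign, the value is an analytic diffeomorphism onto the annulus $1<|X|<2\rho+1$. A *register of range $h$* is an elbow with $\rho=1$ and $|X-2|<1$. Its *content* is $h(X-2)$, which can be any complex number of modulus less than $h$.

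A *cell* is a finite list of elbows with some complex inputs $x$. The *residual* of each elbow is its value minus a specified affine function of the inputs and of the bars of earlier elbows. The *output* is an affine function of the cell's own bars. The cell *computes* $G$ on a compact set if, for all $x$ in a neighborhood of that set, the residuals can be made zero and the output is then $G(x)$.

**Lemma 1** (cf. [11]). *Let $P,Q$ be polynomials over $\mathbb Q(i)$. On any compact set where $Q\ne0$, some cell computes $P/\overline Q$. At inputs in $\mathbb Q(i)$ and zero residuals, its elbow values lie in $\mathbb Q(i)$.*

*Proof.* A register of large range computes any affine function, and cells can be composed. Now take two elbows $(u,w)$ and $(u',w')$ with the same $\rho$, the same value $X$, and opposite signs. They are mirror images in the line through $0$ and $X$, so $w'=\bar wX/\bar X$. Hence

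$$(\rho+1)u-\rho w'=\frac{(\rho+1)u\bar X-\rho\bar wX}{\bar X}=\frac{2\rho+1}{\bar X}.$$

After scaling, and with $\rho$ large, this computes $\iota(z)=1/\bar z$ on any compact subset of $\mathbb C\setminus\{0\}$. For $|z|\le1/2$ we have $z^2=1-2\iota\big(\iota(1-z)+\iota(1+z)\big)$. Scaling and polarization give products on any compact set. Finally, $P/\overline Q=P\cdot\iota(Q)$. ∎

Fix a polynomial $P_0$ over $\mathbb Q(i)$ with $P_0(0)=1$, $P_0(1)=-1$, and $|P_0(s)e^{-\pi is}-1|<1$ for $|s|\le24$. To obtain one, approximate $e^{\pi is}$ closely and add a small affine correction. Fix cells for the following four functions, independently of $\Gamma$ and $k$:

- $G_0(s)=P_0(s)/\overline{P_0(s)}$, on $|s|\le24$.
- $G_1(z)=q(z)/\overline{q(z)}$ with $q(z)=z(2-z)$, on $|z|=1$.
- $G_2(x,x')=xx'$, on $|x|,|x'|\le20$.
- $G_3(a,y)=a(1-y)^2/4$, on $|a|\le13$, $|y|\le2$.

As $s$ runs from $0$ to $1$, $G_0(s)$ goes once around the unit circle from $1$ to $1$. The map $G_1$ sends a neighborhood of the circle into the circle and has degree two. It fixes $1$, and $DG_1(1)=0$ because $q'(1)=0$.

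Solving for the elbows in order expresses the bars of each cell as analytic functions of its inputs and residuals. By compactness, this holds with bounded first and second derivatives for inputs in a fixed neighborhood of the stated set and for small residuals. If the residuals are at most $\eta$, then the output and its derivative in the inputs are within $O(\eta)$ of those of the function computed.

### B. The Valley

The pulses $e_g$ have Lipschitz constant $2\pi L$, so their Fejér means of order $N$ approximate them within $O(L\log N/N)$. Round the coefficients to $N^{-2}\mathbb Z[i]$, subtract the value at $\tau=0$, and multiply by $e^{2\pi iN\tau}$. For polynomial $N$ this gives, in polynomial time, polynomials $P_1,\dots,P_L$ of degree at most $2N$ with

$$P_g(1)=0,\qquad\big|P_g(e^{2\pi i\tau})-e^{2\pi iN\tau}e_g(\tau)\big|\le\frac{\varepsilon_1}{8L}.\tag{6}$$

The mechanism has four parts. Each symbol denotes an actual content or output, whether or not the residuals vanish.

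1. *Drive.* The bars $u_1,u_2$ of Section IV-A, and a register of range $24$ with content $s$.
2. *Clock.* A $G_0$ cell with input $s$ and output $z_0$. For $1\le j\le k$, a $G_1$ cell with input $z_{j-1}$ and output $z_j$.
3. *Memory.* Registers of range $2$ with contents $y_1,\dots,y_\ell$. A chain of $G_2$ cells forms the powers of $z_k$ up to $2N$. Further $G_2$ cells, at most two per summand, form
$$z_k^N(y_j^2-1)-\sum_{g\text{ with target }j}P_g(z_k)\,b_g(y).\tag{7}$$
The computed value of (7) is declared to be the residual of register $j$.
4. *Readout.* Two $G_3$ cells of type $1$ with inputs $(\pm a,y_1)$, and two of type $0$ with inputs $(\pm a,-y_1)$. Each is followed by $B$ registers of range $60$, called its *copies*. The residual of a copy is its content minus the output of its cell.

Let $r$ be the vector of all residuals. It has one complex entry for each elbow outside the drive. Each entry is affine in the bars, with polynomially bounded coefficients and common denominator $O(N^2)$. With $W=144/\eta^2$, define

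$$E=|\sigma|^2+|s-\sigma|^2+W\|r\|^2,\tag{8}$$

$$\mathcal D=\{(\alpha,\beta,s,r):\ |\alpha|,|\beta|<\pi/2,\ |s|<24,\ \|r\|<\eta\}.$$

Then $E\ge144$ on $\partial\mathcal D$. Lemma 2 shows that $(\alpha,\beta,s,r)$ are coordinates on the whole valley.

**Lemma 2.** *There is an analytic diffeomorphism $\Theta$ from $\mathcal D$ onto an open set of bar angles whose inverse is $\varphi\mapsto(\alpha,\beta,s,r)$. There is a continuous real function $\tau$ on $\mathcal D$ with*

$$z_k=|z_k|e^{2\pi i\tau},\qquad |z_k|=1+O(\eta),\qquad\|y-Y(\tau)\|_\infty\le2\varepsilon_1.$$

*If $r=0$ and $s\in\{0,1\}$, then all $z_j=1$, $\tau=2^ks$, $y=Y(\tau)$, and $\|D\Theta\|\le\mathrm{poly}$.*

*Proof.* Given a point of $\mathcal D$, we solve for the bars in order. The drive is determined by $\alpha,\beta,s$. The functions $G_0$ and $G_1$ take values exactly on the unit circle. By induction, every $z_j$ is therefore defined and within $O(\eta)$ of the circle, with a constant independent of $j$. Since $\mathcal D$ is convex, $\arg z_k$ has a continuous lift $2\pi\tau$ that vanishes at the origin.

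For $l\le2N$, the computed $l$-th power of $z_k$ is within $O(l\eta)$ of $e^{2\pi il\tau}$. Regard the computed values of (7), minus the prescribed residuals, as a function of $y$, and multiply by $e^{-2\pi iN\tau}$. By (6), this function is within $\varepsilon_1/2+\eta\,\mathrm{poly}\le\varepsilon_1$ of $\mathcal E(\tau,\cdot)$ in the $C^1$ norm. By (R), it has a unique zero near $Y(\tau)$. Uniqueness and the implicit function theorem show that this zero is analytic on $\mathcal D$. The readout is then determined.

Lift the bar angles to real numbers, choosing them in $(-\pi,\pi]$ at the origin of $\mathcal D$. The resulting map $\Theta$ has a smooth left inverse, and its domain and target have equal dimension. It is thus a diffeomorphism onto an open set.

Now let $r=0$. As $s$ runs from $0$ to $1$, $z_j$ winds $2^j$ times around the circle, starting and ending at $1$. So $\tau=2^ks$ at the endpoints. There (7) reduces to $y_j^2-1$, and hence $y=Y(\tau)$.

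At these points $DG_1(1)=0$, so to first order each $z_j$ with $j\ge1$ depends only on the residuals of its own cell. Thus the clock bars have bounded derivatives. The derivatives of the powers of $z_k$ are polynomially bounded. By (R), so are those of $y$, and then those of the remaining bars. ∎

### C. The Network

Introduce a bar $u_0$, and multiply each constant term in $\sigma$, $s$ and $r$ by $u_0$. Then $E$ is a Hermitian form in the bars that agrees with (8) at $u_0=1$. For a polynomially bounded integer $\kappa$ divisible by $4$,

$$\kappa E=\text{const}+\sum_{j<l}2\operatorname{Re}(h_{jl}u_j\bar u_l),\qquad h_{jl}\in\mathbb Z[i].$$

Replace bar $j$ by a ring of eight nodes $(j,\nu)$, $\nu\in\mathbb Z_8$, with $M$ parallel lines between consecutive nodes. Node $(0,0)$ is the infinite bus. We use the affine coordinates $(\varphi,\xi)$ defined, for $0\le\nu\le7$, by

$$\theta_{j,\nu}=\varphi_j+\nu\pi/4+\xi_{j,\nu}-\xi_{0,0},\qquad\varphi_0=0,\qquad\sum_\nu\xi_{j,\nu}=0.\tag{9}$$

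A *bundle of phase* $c\in\mathbb Z_4$ from ring $j$ to ring $l$ consists of the eight lines joining $(j,\nu+2c)$ to $(l,\nu)$. At $\xi=0$, it contributes $-8\operatorname{Re}(i^cu_j\bar u_l)$ to $V$. For each $j<l$ and each $c$, install $\max\{0,\operatorname{Re}(-2h_{jl}i^{-c})\}$ such bundles. Together they contribute $8\kappa E$, up to a constant.

Between each two of the rings $0,1,2$, add the same number $O(\kappa)$ of bundles of every phase. These cancel at $\xi=0$. Take enough of them to include the bundles that the preceding rule assigns to $-\kappa|a+5|^2$. Those bundles are the outage lines.

Let $\Lambda$ be the total number of lines in bundles. It is polynomially bounded and independent of $M$. Let $\mathcal V$ and $\mathcal V'$ be the potentials with the outage lines closed and open, divided by $8\kappa$ and shifted so that

$$\mathcal V(\varphi,0)=E,\qquad\mathcal V'(\varphi,0)=E+|a+5|^2 .$$

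Energies are normalized in the same way from now on. Let $\mathcal U=\{\varphi\in\Theta(\mathcal D),\ \|\xi\|<\pi/24\}$.

**Lemma 3.** *For $M$ a sufficiently large polynomial, both $\mathcal V$ and $\mathcal V'$ have the following properties on $\mathcal U$. The gradient in $\xi$ vanishes at $\xi=0$. The Hessian in $\xi$ is at least $M/(32\kappa)$. The sublevel set at height $121$ is a compact subset of $\mathcal U$, and on it $\|\xi\|^2=O(\kappa/M)$.*

*Proof.* At $\xi=0$, the partial derivatives of the potential agree at the eight nodes of each ring. Since $\sum_\nu\xi_{j,\nu}=0$, the first claim follows.

On $\mathcal U$, every ring line has angle at most $\pi/3$ modulo $2\pi$. The Laplacian of an 8-cycle has spectral gap $2-\sqrt2$. So for a variation $\delta\xi$, the ring lines contribute at least $0.29M\|\delta\xi\|^2$ to the second derivative of $V$. The bundles contribute at least $-2\Lambda\|\delta\xi\|^2$. For $M\ge50\Lambda$, the sum is at least $M\|\delta\xi\|^2/4$, which is the second claim.

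Both potentials are therefore at least $E+M\|\xi\|^2/(64\kappa)$. The last claim follows for large $M$, because $E\ge144$ on $\partial\mathcal D$. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1.* The argument uses only the shape of the energy, which is why inertia and damping play no role. Let $\mathcal X$ be the set of states with $\theta\in\mathcal U$ and energy at most $121$. Let $S_0$ and $S_1$ consist of the generators in the rings of the copies of types $0$ and $1$.

(i) By Lemma 3, $\mathcal X$ is compact and forward invariant, and its equilibria have $\xi=0$. By (8) and Section IV-A, they are the three points

$$x^s:(\alpha_0,0,0,0),\qquad x^-:(-\alpha_0,0,0,0),\qquad x^u:(0,0,1,0),$$

in the coordinates $(\alpha,\beta,s,r)$. At each of them, the Hessian of $\mathcal V$ in the coordinates $(\alpha,\beta,s,r,\xi)$ is block diagonal. The blocks are a fixed nonsingular block for the drive, the block $2WI$, and a block at least $M/(32\kappa)$. The drive block is positive definite at $x^s$ and $x^-$, and has one negative eigenvalue at $x^u$. The bound on $\|H^{-1}\|$ follows from (9) and the bound on $D\Theta$. Also, $\|H\|$ is at most twice the number of lines.

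The network is built in polynomial time. At $x^s$, all $z_j$ and $y_j$ equal $1$, and every elbow value is an explicit element of $\mathbb Q(i)$. Each bar then solves a quadratic equation over $\mathbb Q(i)$. So the phasors of $x^s$ are computable exactly in polynomial time.

(ii) Let $(v,\lambda v)$ be the real unstable eigenvector at $x^u$, and let $\delta$ denote the derivative along $v$. Since $v^{\mathsf T}Hv<0$,

$$312\,\delta\beta^2+2|\delta s-\delta\sigma|^2+2W\|\delta r\|^2+\frac M{32\kappa}\|\delta\xi\|^2<26\,\delta\alpha^2.$$

Normalize $\delta\alpha=1$. Then $\delta\beta$ and $\delta s$ are $O(1)$, while $\|\delta r\|=O(\eta)$ and $\|\delta\xi\|^2=O(\kappa/M)$. Let $v^0$ be the vector obtained from $v$ by setting $\delta r$ and $\delta\xi$ to zero. Since $\|D\Theta\|\le\mathrm{poly}$, our choice of $\eta$ and $M$ gives $\|v-v^0\|\le1$.

Along $v^0$ we have $\delta z_1=0$, so the later clock cells and the memory do not move. Apart from the copies, only boundedly many bars move, each by $O(1)$. By (3) and Lemma 2, $y_1=(-1)^b$ at $x^u$. Since $\delta a=13$, the contents of the copies of type $b$ change by $\pm13$, and those of the other type do not change. Hence $v^0$ has norm at least a constant times $\sqrt B$ on $S_b$, and norm $O(1)$ elsewhere. Taking $B$ large in terms of $\varepsilon$ proves (ii).

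(iii) The regions of attraction of $x^s$ and $x^-$ are open and disjoint, so the trajectory for $p^*\in\partial R$ tends to $x^u$. The Jacobian is unstable near $x^u$. Continuity of the flow therefore gives $t(p)\to\infty$ as $p\to p^*$ within $R$.

Fix small open neighborhoods of the three equilibria. By compactness, the energy falls by a fixed positive amount in one time unit from any state of $\mathcal X$ outside them. The total time spent outside them is thus uniformly bounded. A recovering trajectory never enters the neighborhood of $x^-$. Choose the neighborhood of $x^s$ forward invariant, with stable Jacobians throughout. Then the trajectory does not enter it before time $t(p)$. So all but a bounded part of $[0,t(p)]$ is spent in the neighborhood of $x^u$. That neighborhood was arbitrarily small, which proves (iii).

(iv) With the outage lines open, $x^s$ has energy $100$. By Lemma 3, the trajectory stays in a compact set with $\theta\in\mathcal U$. By (4), the only equilibrium in $\mathcal U$ with $\mathcal V'\le100$ is $x^-$. Hence $x_0(p)\to x^-$ as $p\to\infty$.

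There are $O(\kappa)$ outage lines, so $\mathcal V-\mathcal V'\le-|a+5|^2+O(\|\xi\|)\le1$ along this trajectory. Thus $x_0(p)\in\mathcal X$. The set $R$ contains $0$ and omits all large $p$, so its boundary is nonempty. ∎

*Proof of Theorem 2.* We use a symmetry to place an IC exactly on the boundary. Let $x_0(p)$ have $\omega=0$, $\xi=0$, and

$$\varphi=\Theta\big(2\arctan(p/5),\,0,\,0,\,0\big).$$

Its energy is $2|\sigma|^2\le2$, and it runs from $x_0(-1)=x^-$ to $x_0(1)=x^s$. For rational $p$, the bar $u_1=(5+ip)/(5-ip)$ lies in $\mathbb Q(i)$, so the phasors are computable as before. The two candidates for $x^u$ are computed in the same way from $\alpha=\beta=0$, $s=1$, $r=0$, and $y=(\pm1,1,\dots,1)$.

Exchange $u_1$ with $u_2$, and exchange the readout cells and copies fed by $a$ with those fed by $-a$. This preserves the Hermitian form $E$, and so induces an automorphism of the network that fixes the infinite bus. For identical machines, it commutes with the flow. It sends $x_0(p)$ to $x_0(-p)$, and in particular exchanges $x^s$ and $x^-$. The trajectory from $x_0(0)$ must therefore tend to $x^u$.

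Let $Z$ be the closed set of $p$ whose trajectories tend to $x^u$. A trajectory that starts close enough to $x^u$ and leaves a fixed small neighborhood of it drops below the energy of $x^u$. So near $x^u$, the stable manifold coincides with the local stable manifold, which is an analytic hypersurface. Consequently, near each of its points, $Z$ is the zero set of an analytic function. The set of accumulation points of $Z$ is then open and closed in $[-1,1]$. Since $1\notin Z$, the set $Z$ is finite.

For all small $p\ne0$, the symmetry now shows that one of $p,-p$ lies in $R$. Since $0\notin R$, it follows that $0\in\partial R$. ∎

*Proof of Theorem 3.* For hardness, take $x^*=x_0(0)$ from Theorem 2, $c=121\cdot8\kappa$, and $S=S_1$. By Lemma 3, $\mathcal U\cap\{\mathcal V\le121\}$ is a union of components of the sublevel set. Each of these components contains a local minimum, and the curve of Theorem 2 joins the only two. So there is a single component, and the promise holds. By Theorem 1(ii), the answer is $b$.

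For membership, we use Canny's theorem [18]: whether two points lie in the same connected component of a semialgebraic set can be decided in polynomial space. Take as variables the sines and cosines of the angles, a vector $v$, and a scalar $h$, all in a sufficiently large box $\mathcal B$. Represent $\theta^s$ by additional variables, fixed by their defining conditions. Define three semialgebraic sets:

- $T$ is given by $V\le V(\theta^s)+c$.
- $T_-\subset T$ is given by $\theta=\theta^s$.
- $T_+\subset T$ is given by $\nabla V=0$, $Hv=hv$, $h<0$, $\|v\|=1$, and $\|v_S\|^2>1/2$.

For identical machines, the angle part of the mode is an eigenvector of $H$. Under the promise, the answer is therefore yes exactly when a path in $T$ joins $T_-$ to $T_+$. This holds exactly when the top and bottom faces lie in the same component of

$$(\mathcal B\times\{-1,1\})\cup(T_-\times[-1,0])\cup(T\times\{0\})\cup(T_+\times[0,1]),$$

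which has a description of polynomial size. ∎

*Proof of Theorem 4.* The idea is that the first bit cannot change early, and that until it changes, no direction of negative curvature can put much weight on $S_1$.

Let $\Gamma$ act on the first bit, a $k$-bit counter, and work bits. It flips the first bit, by a single gate, if the counter equals $2^{k-1}$. It then increments the counter modulo $2^k$. This circuit has polynomial size and satisfies (3) with $b=1$. Moreover, $Y_1(\tau)=1$ for $|\tau|\le2^{k-1}-1$. Use the network above and the ICs of Theorem 2, at which $\tau=0$.

The output $z_k$ is a fixed affine function of boundedly many bars, so $|\dot\tau|=O(\|\omega\|)$. The energy identity gives $\int_0^\infty\|\omega\|^2dt=O(\kappa)$. By the Cauchy–Schwarz inequality, $|\tau(t)|=O(\sqrt{\kappa t})$. For large $k$ and $t\le2^k$, this is less than $2^{k-1}-1$. Lemma 2 then gives

$$|1-y_1(t)|\le2\varepsilon_1\qquad\text{for }0\le t\le2^k.\tag{10}$$

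Let $(v,\lambda v)$ be an unstable eigenvector of the average. Since $\lambda$ is real, we may treat real and imaginary parts separately, and assume that $v$ is real with $\|v\|=1$. Since $v^{\mathsf T}\bar Hv<0$, there is a time $t\le2^k$ with $v^{\mathsf T}H(\theta(t))v<0$. Work at that state, and again let $\delta$ denote the derivative along $v$. Each $|\delta\varphi_j|$ is at most $1$.

The ring lines contribute at least $0.29M\|\delta\xi\|^2$ to $v^{\mathsf T}Hv$, and the bundles contribute at least $-2\Lambda$. So $\|\delta\xi\|^2\le7\Lambda/M$, and the contribution of the bundles is negative. That contribution differs from $8\kappa\,D^2E(\delta\varphi,\delta\varphi)$ by $O\big(\Lambda(\|\xi\|+\|\delta\xi\|)\big)$. For $M$ a large polynomial, it follows that $D^2E(\delta\varphi,\delta\varphi)\le1$.

On the other hand, (8) and $\|r\|<\eta$ give

$$D^2E(\delta\varphi,\delta\varphi)\ge2W\|\delta r\|^2-W\eta\,\mathrm{poly}-O(1).$$

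Hence $\|\delta r\|^2\le\eta\,\mathrm{poly}$.

By (10), the derivative of $G_3$ at $(\pm a,y_1)$ is $O(\varepsilon_1)$. Also, $\delta a$ and $\delta y_1$ are $O(1)$. The content of each copy of type $1$ therefore has variation $O(\varepsilon_1+\eta+\|\delta r\|)$. The same bound holds for its two bars, because its content stays within half of its range. By (9),

$$\|v_{S_1}\|=O\Big(\sqrt B\,\big(\varepsilon_1+\eta+\|\delta r\|+\|\delta\xi\|\big)\Big).$$

Choosing $\varepsilon_1$, then $\eta$, and then $M$ makes this at most $\sqrt\varepsilon$. ∎

## VI. Conclusion

Unless P = PSPACE, the convergence guarantees for Jacobian averaging cannot be strengthened to a polynomial-time guarantee, and no other method for the mode of instability can have one. This holds for lossless networks with polynomially bounded data, at constant accuracy, and with a boundary parameter value supplied exactly. For Jacobian averaging itself, the lower bound is unconditional and applies to all nonnegative weights.

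The construction uses exact line capacities and an operating point with circulating flows. It remains open whether hardness persists when all line angles at the SEP are below $\pi/2$, or when the capacities are randomly perturbed.
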